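\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\textbf{Exact Cost Exponents for the Space-Time Particle Filter\\[3pt] in a Gaussian Autoregression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the likelihood estimate of the space-time particle filter of Beskos, Crisan, Jasra, Kamatani and Zhou on their first test model, a noisily observed Gaussian autoregression in $\mathbb{R}^d$ with coefficients $a_k$. The proposal is the prior, the data come from the model, and $\sum a_kz^k$ is assumed to converge uniformly on the unit disc. For a fixed number $n$ of time-steps, a cost polynomial in $d$ is possible exactly when $\sum_{k\le d}ka_k^2=\mathcal{O}(\log d)$. Our main result determines the degree. If an explicit weighted version of this sum is $(s+o(1))\log d$, and $nd=d^{h+o(1)}$, then the critical number of particles is $d^{\kappa+o(1)}$, with $\kappa=h+s$ for $s\le 2h$ and $\kappa=s/2+\sqrt{2hs}$ for $s\ge 2h$. The lower bound holds for any number of islands and every unbiased resampling rule that does not look ahead. For fixed $n$, every real number from $2$ upwards occurs as the degree of the cost, with arbitrarily weak interactions. The change of formula is a freezing transition. Beyond it, the estimate can be accurate while its relative variance diverges polynomially.
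\end{abstract}

\section{Introduction}

We are concerned with the number of samples that a particle method needs in order to estimate the likelihood of $n$ observations from a state-space model with hidden state in $\mathbb{R}^d$, $d$ large. The standard particle filter typically needs exponentially many \cite{bickel}. The space-time particle filter (STPF) of \cite{stpf} brings in the $d$ co-ordinates one at a time, within each of $N$ islands of $M$ particles. Its authors prove stability at cost $\mathcal{O}(nNd^2)$ when the co-ordinates are i.i.d.\ or form a mixing Markov chain. They conjecture that the cost is at worst polynomial in general, and they ask how dimension and time interact. Their first experiment uses an autoregression in which each co-ordinate depends on the $d$ before it. Neither of their analyses covers this model.

The existing theory mostly describes two extremes. Under mixing conditions, a number of particles proportional to the number of steps controls the likelihood estimate \cite{berard,cerou}. Moment conditions give a slightly larger sufficient number for particle Gibbs \cite{ldm}. At the other end, for $d$ independent copies of one model, the asymptotic variance of the closely related nested filter is in general exponential in $d$ \cite[Proposition 3 and Remark 5]{nsmc}. For the different task of covering a target distribution, \cite{golowich} gives a lower bound for methods without look-ahead that is nearly logarithmic in the horizon. Particle filters are also used on non-Markovian models (e.g.\ \cite{jacob}), but we know of no matching upper and lower bounds between the two extremes.

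We provide such bounds for the autoregression of \cite{stpf}, with the prior proposals used there, data from the model, and the conditions on the coefficients stated in Section \ref{sec:theory}. We find:
\begin{enumerate}
\item the exact exponent $\kappa$ at which the ratio of estimated to true likelihood switches from tending to $0$ to tending to $1$, jointly in dimension and time;
\item that neither islands nor any other unbiased resampling rule without look-ahead lowers $\kappa$;
\item that every cost $d^{m+o(1)}$, $m\ge2$, occurs for fixed $n$, even with $\sum|a_k|$ arbitrarily small;
\item that past an explicit threshold the relative variance overstates the exponent.
\end{enumerate}

The argument runs as follows. Let $W_t$ be the factor by which knowledge of the first $t$ hidden co-ordinates changes the predictive density of the remaining data. We show that the critical number of particles has the same exponent as $\sum_tW_t$. In the polynomial regime, $\log W_t$ is a Gaussian quadratic form with variance $\mathcal{O}(\log d)$, spread evenly over the length scales. The main work is to show that the sum freezes as in models with logarithmic correlations \cite{cld,ds}.

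Several ingredients are borrowed. The size-biased particle system is that of \cite{adh}, used in the spirit of \cite{lpp}. The upper bound adapts the expansions of \cite{alv,ldm} and the fractional moments of \cite{ldm}. The second moment method with finitely many scales follows \cite{kistler}, and its combination with concentration goes back to \cite{frieze}. That variance can overstate the necessary sample size is known for importance sampling \cite{cd}.

Section \ref{sec:model} describes the model and the algorithms. Section \ref{sec:theory} contains the results, with the longer proofs deferred to the appendices. Section \ref{sec:ex} gives two families of examples and Section \ref{sec:sum} concludes.

\section{The Model and the Algorithms}\label{sec:model}

\subsection{The Autoregression}

Give co-ordinate $j$ at time-step $p$ the single index $t=(p-1)d+j$, and put $T=nd$. Fix a real sequence $(a_k)_{k\ge1}$ and $\sigma_x,\sigma_y>0$. The model is
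\begin{equation}\label{eq:model}
X_t=\sum_{k=1}^d a_kX_{t-k}+\sigma_x\epsilon_t,\qquad Y_t=X_t+\sigma_y\xi_t,\qquad 1\le t\le T,
\end{equation}
where $X_t=0$ for $t\le0$ and the $\epsilon_t,\xi_t$ are independent standard normal variables. This is the model of \cite[Section 4.1]{stpf}, with its $i$-th coefficient equal to $a_{d+1-i}$. We write $p(\cdot)$ for densities under \eqref{eq:model}, $Y=Y_{1:T}$, and $Z_t=p(Y_{1:t})$, with $Z_0=1$.

\subsection{The Space-Time Particle Filter}

There are $N$ islands of $M$ paths. At step $t$, each path is extended by a draw from $p(x_t|x_{1:t-1})$ and weighted by $p(Y_t|x_t)$. Each island is then resampled multinomially. At the end of time-step $p$, island $i$ receives the potential $\mathbf{G}_p^i$, the product of its $d$ mean weights, and the islands are resampled multinomially. The estimate of $Z_T$ is
$$
\hat Z_T=\prod_{p=1}^n\frac1N\sum_{i=1}^N\mathbf{G}_p^i .
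$$
As in \cite{stpf}, the cost is the number $ndNM$ of particle moves.

The lower bounds apply to a larger class. An \emph{admissible scheme with $K$ particles} starts with $K$ empty paths of weight $1/K$. At step $t$ it does the following.
\begin{enumerate}
\item It extends each path, independently, by a draw from $p(x_t|x_{1:t-1})$, and multiplies its weight by $p(Y_t|x_t)$.
\item It replaces the particles by at most $K$ copies of them, with non-negative weights. The rule may be random and may depend on $Y_{1:t}$ and the history of the algorithm. For each particle, the conditional mean of the total weight of its copies must equal its own weight.
\end{enumerate}
We denote the paths and weights after step $t$ by $(x^i_{1:t},w_t^i)$, and put $\hat Z_t=\sum_iw^i_t$.

The STPF is admissible with $K=NM$. To see this, give each particle the weight $\hat Z_{(p-1)d}/(NM)$ at the start of time-step $p$, and multiply it at each step by the mean weight of its island. Adaptive, stratified and systematic resampling are also admissible.

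\subsection{Remarks}

We measure performance through
$$
R=\hat Z_T/Z_T .
$$
The symbols $\PP$ and $\E$ refer to the joint law of the data and the algorithm. We always have $\E[R|Y]=1$. As $d\to\infty$, we call the estimate \emph{accurate} if $\E|R-1|\to0$, and we say that it \emph{collapses} if $R\to0$ in probability.

The Kalman filter computes $Z_T$ exactly, so the lower bounds concern the algorithms and not the inference problem. They do not cover other proposals, look-ahead potentials or MCMC moves. We make no claim about estimates of fixed-dimensional marginals.

\section{Theoretical Results}\label{sec:theory}

Put $\tau=\sigma_y/\sigma_x$ and
$$
b(z)=\sum_{k\ge0}b_kz^k=\tau\Big(1-\sum_{k\ge1}a_kz^k\Big),\qquad D_r=\sum_{k\le r}ka_k^2 .
$$
\begin{itemize}
\item[(\textbf{A1})] The partial sums $b^{(d)}(z)=\sum_{k\le d}b_kz^k$ converge uniformly on $\{|z|\le1\}$.
\end{itemize}
This holds if $\sum|a_k|<\infty$. We write $\beta=\sup_d\max_{|z|\le1}|b^{(d)}(z)|$ and $\ell=\log d$, and we let $\cB$ be the set of integers in $[T/3,2T/3]$. Constants $c,C>0$ do not depend on $d$, $n$, $t$ or the algorithm. All $o(\cdot)$ terms are uniform in $t$.

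\subsection{When the Cost is Polynomial}

A preliminary estimate, proved in Appendix \ref{app:part}, locates the regime of interest.

\begin{prop}\label{prop:crude}
Assume (A1). The STPF with $N=1$ satisfies $(\E|R-1|)^2\le CTe^{\tau^2D_d}/M$. There is a $c>0$ such that, along any sequence $d\to\infty$, every admissible scheme with $K=o(Te^{cD_{d/3}})$ collapses. In particular, for fixed $n$, the STPF can be made accurate at polynomial cost if and only if $D_d=\mathcal{O}(\log d)$.
\end{prop}

\subsection{The Exact Exponent}

The degree of the polynomial depends on a weighted version of $D_r$. With $dA$ denoting area measure, define
$$
S_r=\frac1\pi\int_{|z|<1-1/r}\frac{|b'(z)|^2}{(1+|b(z)|^2)^2}\,dA(z).
$$
This is the average number of times that $b$, restricted to that disc, covers the Riemann sphere. We allow $n$ to depend on $d$.
\begin{itemize}
\item[(\textbf{A2})] $S_r/\log r\to s\in[0,\infty)$ as $r\to\infty$, and $\log T/\log d\to h\in[1,\infty)$ as $d\to\infty$.
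\end{itemize}
Fixed $n$ corresponds to $h=1$. Define
\begin{equation}\label{eq:kappa}
\kappa=\min_{0<\theta\le1}\Big\{\frac h\theta+\frac{(1+\theta)s}2\Big\}
=\begin{cases}h+s,& s\le2h,\\[2pt] s/2+\sqrt{2hs},& s\ge2h.\end{cases}
\end{equation}

\begin{theorem}\label{theo:main}
Assume (A1--2) and let $\varepsilon>0$.
\begin{enumerate}
\item If $M\ge d^{\kappa+\varepsilon}$, the STPF with $N=1$ is accurate. If $n$ is fixed, it is accurate uniformly in $N\ge1$.
\item Every admissible scheme with $K\le d^{\kappa-\varepsilon}$ collapses. In particular, the STPF collapses whenever $NM\le d^{\kappa-\varepsilon}$.
\end{enumerate}
\end{theorem}

Thus the least cost at which the STPF is accurate is $d^{h+\kappa+o(1)}$. For the proof we introduce, for $0\le t\le T$,
$$
W_t=\frac{p(Y_{t+1:T}|X_{1:t})}{p(Y_{t+1:T}|Y_{1:t})},\qquad J_t=\E\log W_t ,
$$
with $W_0=W_T=1$. The following result is proved in Appendix \ref{app:sum}.

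\begin{theorem}\label{theo:sum}
Assume (A1--2). For every $\varepsilon>0$, $\ \PP\big(\sum_{t\in\cB}W_t\ge d^{\kappa-\varepsilon}\big)\to1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We use the lemmas of Appendices \ref{app:gauss} and \ref{app:part}. Let $\theta$ attain the minimum in \eqref{eq:kappa}. Lemma \ref{lem:energy} gives $J_t\le(s/2+o(1))\ell$, so
\begin{equation}\label{eq:first}
\sum_{t=1}^Te^{\theta(1+\theta)J_t}\le d^{\theta\kappa+o(1)} .
\end{equation}

\emph{Statement 1.} For $N=1$, combine \eqref{eq:first} with Lemma \ref{lem:upper}. For general $N$, put $R_p^N=\hat Z_{pd}/Z_{pd}$ and $\bar{\mathbf{G}}_p^i=\mathbf{G}_p^iZ_{(p-1)d}/Z_{pd}$. Then
$$
|R_p^N-R_{p-1}^N|\le R_{p-1}^N\,\frac1N\sum_{i=1}^N|\bar{\mathbf{G}}_p^i-1| .
$$
The islands form a standard particle filter on an enlarged space \cite[Appendix B]{stpf}, and unnormalized particle averages are unbiased \cite[Theorem 7.4.2]{delmoral}. So the mean of the right side does not depend on $N$. For $N=1$ it equals $\E|R_p^1-R_{p-1}^1|$. Hence $\E|R_n^N-1|\le2\sum_{p\le n}\E|R_p^1-1|$. For fixed $n$, each term tends to $0$ by the case $N=1$.

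\emph{Statement 2.} Renaming $\varepsilon$, assume $K\le d^{\kappa-3\varepsilon}$. We work under the law $\QQ$ of Lemma \ref{lem:spine}. Under $\QQ$, one marked path plays the role of $X$, and it has weight $w_t^*$ after step $t$. By Lemma \ref{lem:lower}, it is enough to show that $\sum_{t\in\cB}w_t^*W_t/Z_t\to\infty$ in probability. The obstacle is that the scheme might keep $w^*_t$ small at the few steps where $W_t$ is large.

Let $O_t=\{w_t^*\le d^{-\varepsilon}Z_t/K\}$. Lemma \ref{lem:spine} gives $\QQ(O_t)\le d^{-\varepsilon}$, and shows that $O_t$ is conditionally independent of $W_t$ given $(X_{1:t},Y_{1:t})$. Put
$$
\phi_t=\E[W_t^\theta|X_{1:t},Y_{1:t}]/\E W_t^\theta .
$$
By Lemma \ref{lem:struct}, the numbers $c_i\le2\rho_i^2/(1+\rho_i^2)$ of Lemma \ref{lem:info} are bounded away from $1$. So for some fixed $q>1$,
$$
\log\E\phi_t^q=\tfrac12\sum_i\big\{q\log(1-c_i)-\log(1-qc_i)\big\}\le C\sum_i\rho_i^4=o(\ell),
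$$
where the last step uses Lemma \ref{lem:energy}. Subadditivity of $x^\theta$, H\"older's inequality, Lemma \ref{lem:info} and \eqref{eq:first} now give
$$
\E_\QQ\Big(\sum_{t\in\cB}W_t1_{O_t}\Big)^\theta\le\sum_{t\in\cB}\E[W_t^\theta]\,(\E\phi_t^q)^{1/q}\,\QQ(O_t)^{1-1/q}\le d^{\theta\kappa-2\varepsilon'+o(1)},
$$
with $\varepsilon'=\varepsilon(1-1/q)/2$. Thus $\sum_{t\in\cB}W_t1_{O_t}\le d^{\kappa-\varepsilon'}$ with probability tending to $1$. By Theorem \ref{theo:sum}, also $\sum_{t\in\cB}W_t\ge2d^{\kappa-\varepsilon'}$ with probability tending to $1$. When both hold,
$$
\sum_{t\in\cB}\frac{w_t^*W_t}{Z_t}\ge\frac{d^{-\varepsilon}}{K}\,d^{\kappa-\varepsilon'}\ge d^{\varepsilon}.\qedhere
$$
\end{proof}

\begin{rem}
For $s>2h$ we have $\partial\kappa/\partial h=\sqrt{s/(2h)}>1$. In this range the number of particles must grow faster than linearly in the number of time-steps. Linear growth, familiar from \cite[Theorem 3.3]{stpf}, returns at the level of exponents once $n$ exceeds $d^{s/2-1}$.
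\end{rem}

\subsection{The Relative Variance}

The stability results of \cite{stpf} are mostly expressed through variances. The next result, proved in Appendix \ref{app:part}, shows that the variance does not freeze.

\begin{prop}\label{prop:var}
Assume (A1--2), and run the STPF with $N=1$ and $M\ge T$. For every $\varepsilon>0$,
$$
\PP\big(\E[R^2|Y]\ge d^{h+s-\varepsilon}/M\big)\to1 .
$$
\end{prop}

\begin{rem}
Let $s>2h$ and $M=\lceil d^m\rceil$ with $\kappa<m<h+s$. The estimate is then accurate, although its relative variance diverges polynomially for typical data. For example, if $n$ is fixed and $s=18$, accuracy takes $d^{15+o(1)}$ particles. Among such accurate choices, bounded variance requires at least $d^{19-o(1)}$.
\end{rem}

\section{Examples}\label{sec:ex}

We first give a way to compute $s$.

\begin{prop}\label{prop:s}
Assume (A1), and suppose that $(\log r)^{-1}\sum_{k\le r}ka_ka_{k+j}\to\gamma^21_{\{j=0\}}$ for each $j\ge0$. Then $S_r/\log r$ converges to
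\begin{equation}\label{eq:s}
s=\frac{\tau^2\gamma^2}{2\pi}\int_0^{2\pi}\frac{dx}{(1+|b(e^{ix})|^2)^2}.
\end{equation}
\end{prop}

\begin{proof}
The case $j=0$ gives condition \eqref{eq:reg} of Lemma \ref{lem:area}. For a scalar trigonometric polynomial $P=\sum P_iz^i$, the quantity defined in that lemma is
$$
\mathcal{E}_r(P)=\sum_{i,j}P_i\bar P_j\sum_{k=1}^rkb_{k-i}b_{k-j}=\Big(\tau^2\gamma^2\sum_i|P_i|^2+o(1)\Big)\log r .
$$
Here a bounded shift of $k$ costs $o(\log r)$, by \eqref{eq:reg} and $\sum b_k^2<\infty$. Let $P$ approach $(1+|b|^2)^{-1}$ uniformly on the circle, and apply Lemma \ref{lem:area} and Parseval's identity.
\end{proof}

\subsection{Example 1: Sparse and Weak Interactions}

\begin{cor}
Fix $n$, $\sigma_x$, $\sigma_y$, a real number $m\ge2$ and $\eta\in(0,1)$. There are coefficients $a_k\ge0$, vanishing unless $k$ is a power of $2$, with $\sum a_k\le\eta$ and the following property. For every $\varepsilon>0$, the STPF is accurate at cost $\mathcal{O}(d^{m+\varepsilon})$, and it collapses for every choice of $N$ and $M$ with cost $\mathcal{O}(d^{m-\varepsilon})$.
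\end{cor}

\begin{proof}
Choose $s_0\ge0$ so that \eqref{eq:kappa}, with $h=1$ and $s=s_0$, gives $\kappa=m-1$. Put $a_k=\gamma\sqrt{(\log2)/k}$ if $k=2^j$ with $j\ge j_0$, and $a_k=0$ otherwise. Proposition \ref{prop:s} applies. Let $\gamma_0=\sqrt{s_0}(1+4\tau^2)/\tau$, and take $j_0$ so large that $\sum a_k\le\eta$ for all $\gamma\in[0,\gamma_0]$. Then $|b|\le2\tau$. The right side of \eqref{eq:s} is continuous in $\gamma$, vanishes at $0$, and is at least $s_0$ at $\gamma_0$. So it equals $s_0$ for some $\gamma$, and Theorem \ref{theo:main} gives the claim.
\end{proof}

In this example each co-ordinate depends on $\mathcal{O}(\log d)$ earlier ones. Every eigenvalue of the covariance matrix of $X_{1:T}$ lies between $\sigma_x^2(1+\eta)^{-2}$ and $\sigma_x^2(1-\eta)^{-2}$. Even this close to the i.i.d.\ model, no single polynomial bounds the cost.

\subsection{Example 2: Power Laws with Random Signs}

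Let $a_k=\pm\gamma k^{-\alpha}$, with $\gamma>0$, $\alpha>1/2$ and independent fair signs, drawn once and then fixed. Let $n$ be fixed. By the Paley--Zygmund theorem, a series with random signs and $\sum a_k^2\log^2k<\infty$ converges uniformly on the circle almost surely \cite[Chapter V, Section 8]{zygmund}. So (A1) holds by the maximum principle. For $\alpha\ge1$ and $j\ge1$, the partial sums of $\sum_kka_ka_{k+j}$ form an $L^2$-bounded martingale, so Proposition \ref{prop:s} applies. For almost every choice of signs, the critical number of particles is therefore:
\begin{itemize}
\item $d^{1+o(1)}$ if $\alpha>1$;
\item $d^{\kappa+o(1)}$ if $\alpha=1$, with $s>0$ given by \eqref{eq:s};
\item $\exp\{\Theta(d^{2-2\alpha})\}$ if $\alpha<1$, by Proposition \ref{prop:crude}.
\end{itemize}

\section{Summary}\label{sec:sum}

Under (A1--2) we have found the exact cost exponent of the STPF likelihood estimate in model \eqref{eq:model}, and shown that no admissible change of resampling improves it. The proof uses the continuity of $b$ to make almost all of the canonical correlations small. We have not determined the exponent without that property, nor the size of the $d^{o(1)}$ corrections. The cost of the marginal STPF with MCMC moves \cite[Section 2.4]{stpf} in this model is also left open.

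\appendix

\section{Gaussian Calculations}\label{app:gauss}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten $p$-norm. We assume (A1) throughout the appendices.

\subsection{Information Ratios}

The representation in the first lemma is classical \cite{pinsker}.

\begin{lem}\label{lem:info}
Let $(U,V,O)$ be a centred Gaussian vector with non-singular covariance. Let $\rho_i$ be the canonical correlations of $U$ and $V$ given $O$. Put $W=p(V|U,O)/p(V|O)$ and $J=-\frac12\sum\log(1-\rho_i^2)$.
\begin{enumerate}
\item $\log W=J+\frac12\sum_i\rho_i(\zeta_i^2-\zeta_i'^2)$, where the $\zeta_i,\zeta_i'$ are independent standard normal linear functions of $(U,V,O)$.
\item For $|\theta|\le1$, $\ \log\E W^\theta=\theta J-\frac12\sum\log(1-\theta^2\rho_i^2)\le\theta(1+\theta)J$.
\item For $0\le\theta\le1$ there are independent standard normal variables $u_i$ such that
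$$
\frac{\E[W^\theta|U,O]}{\E W^\theta}=\prod_i(1-c_i)^{1/2}e^{c_iu_i^2/2},\qquad c_i=\frac{\theta(1+\theta)\rho_i^2}{1+\theta\rho_i^2}.
$$
The same holds with $V$ in place of $U$.
\end{enumerate}
\end{lem}

\begin{proof}
In canonical co-ordinates, $W=\prod_ip(u_i,v_i)/\{p(u_i)p(v_i)\}$, where the $(u_i,v_i)$ are independent pairs of standard normal variables with correlations $\rho_i$. For 1, substitute $u_i+v_i=\sqrt{2(1+\rho_i)}\,\zeta_i$ and $u_i-v_i=\sqrt{2(1-\rho_i)}\,\zeta_i'$. The identity in 2 follows. The inequality holds because $x\mapsto-\log(1-x\rho_i^2)$ is convex and vanishes at $0$. For 3, completing the square shows that $\int p(v|u_i)^{1+\theta}p(v)^{-\theta}dv$ is proportional to $e^{c_iu_i^2/2}$. The constant is fixed by the requirement that the ratio has mean one.
\end{proof}

Let $B$ be the $T\times T$ lower triangular Toeplitz matrix with symbol $b^{(d)}$, so that $\|B\|\le\beta$. Let $H_t$ keep the entries of $B$ in rows $>t$ and columns $\le t$, and be zero elsewhere. For a $T\times T$ matrix $A$, let $\Pi(A)$ be the orthogonal projection of $\mathbb{R}^{2T}$ onto the row space of $[I,\,A]$. Put
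$$
\omega=(\epsilon_{1:T},\xi_{1:T}),\qquad\Delta_t=\Pi(B)-\Pi(B-H_t).
$$
From now on, $\rho_i$ denotes the canonical correlations for $(U,V,O)=(X_{1:t},Y_{t+1:T},Y_{1:t})$, in decreasing order.

\begin{lem}\label{lem:struct}
For $0<t<T$ we have $\log W_t=J_t+\frac12\omega^*\Delta_t\omega$, and the non-zero eigenvalues of $\Delta_t$ are the non-zero numbers $\pm\rho_i$. Each $\rho_i$ is at most the $i$-th singular value of $H_t$, and at most $\bar\rho=\beta/\sqrt{1+\beta^2}$. Moreover $J_t\le\tau^2D_d/2$, and $J_t\ge cD_{d/3}$ for $t\in\cB$.
\end{lem}

\begin{proof}
The vector $\tilde Y=BY/\sigma_y=\epsilon+B\xi$ is an invertible triangular transform of $Y$. Split vectors and matrices after index $t$. Given $\tilde Y_{(1)}$, knowing $X_{1:t}$ is the same as knowing $\xi_{(1)}$, whose conditional covariance is $(I+B_{11}^*B_{11})^{-1}$. Also $\tilde Y_{(2)}-B_{21}\xi_{(1)}=\epsilon_{(2)}+B_{22}\xi_{(2)}$ is independent of the past. Hence $\rho_i^2=\nu_i^2/(1+\nu_i^2)$ and $J_t=\frac12\sum\log(1+\nu_i^2)$, where the $\nu_i$ are the singular values of
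$$
(I+B_{22}B_{22}^*)^{-1/2}B_{21}(I+B_{11}^*B_{11})^{-1/2}.
$$
Each $\nu_i$ is at most the $i$-th singular value of $H_t$, hence at most $\beta$. Also $\sum\nu_i^2\ge(1+\beta^2)^{-2}\|H_t\|_2^2$. For $k\le d$, the $k$-th subdiagonal contributes at most $k$ entries $b_k$ to $H_t$, and exactly $k$ if $t\in\cB$ and $k\le d/3$. The stated bounds follow.

Finally, $W_t=p(\tilde Y_{(2)}|\xi_{(1)})p(\tilde Y_{(1)})/p(\tilde Y)$. The exponent in the numerator is $-\frac12\omega^*\Pi(B-H_t)\omega$, and that in the denominator is $-\frac12\omega^*\Pi(B)\omega$. Comparison with Lemma \ref{lem:info} identifies the constant and the eigenvalues.
\end{proof}

\subsection{Distribution over Scales}

\begin{lem}\label{lem:area}
If $S_r/\log r$ has a finite limit, then
\begin{equation}\label{eq:reg}
D_r=\mathcal{O}(\log r),\qquad D_{2r}-D_r=o(\log r).
\end{equation}
Now assume only \eqref{eq:reg}. Let $P$ be a scalar or matrix trigonometric polynomial whose Frobenius norm $|P|$ is within $\eta\in(0,1]$ of $(1+|b|^2)^{-1}$ on the circle. Put $\mathcal{E}_r(P)=\sum_{k=1}^rk|(Pb)_k|^2$, where the subscript denotes a Fourier coefficient. Then
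$$
|\mathcal{E}_r(P)-S_r|\le(C\eta+o(1))\log r,
$$
with $C$ independent of $P$ and $\eta$.
\end{lem}

\begin{proof}
For $f$ analytic in the disc,
\begin{equation}\label{eq:dir}
\frac1\pi\int_{|z|<1-1/r}|f'|^2dA=\sum_kk|f_k|^2(1-1/r)^{2k}.
\end{equation}
Since $|b|\le\beta$, this gives $S_r\ge cD_r$ and $S_{2r}-S_r\ge c(D_{2r}-D_r)$ for large $r$. This proves \eqref{eq:reg}.

Choose $L$ so that $\tilde P=z^LP$ is a polynomial, and put $f=\tilde Pb$. Each $f_k$ is a fixed finite combination of nearby coefficients of $b$. So the partial sums of $k|f_k|^2$ also satisfy \eqref{eq:reg}, and $\sum|f_k|^2<\infty$. It follows that $\mathcal{E}_r(P)=\sum_{k\le r}k|f_k|^2+o(\log r)$. The difference between $1_{\{k\le r\}}$ and $(1-1/r)^{2k}$ is at most $2k/r$ for $k\le r$, and at most $e^{-2k/r}$ for $k>r$. Summing over dyadic blocks shows that $\mathcal{E}_r(P)$ equals \eqref{eq:dir} up to $o(\log r)$. The same argument shows that \eqref{eq:dir} is $\mathcal{O}(\log r)$ for $f=b$.

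Now $f'=\tilde Pb'+\mathcal{O}(1)$. By continuity, $|\tilde P|$ is within $2\eta$ of $(1+|b|^2)^{-1}$ outside a fixed smaller disc. That disc contributes $\mathcal{O}(1)$ to each integral, and the claim follows.
\end{proof}

Let $\chi_{t,r}$ be the projection of $\mathbb{R}^{2T}$ onto the co-ordinates $(\epsilon_v,\xi_v)$ with $t-r<v\le t+r$.

\begin{lem}\label{lem:energy}
Assume (A2).
\begin{enumerate}
\item For $0<t<T$, $\ \|\Delta_t\|_3^3=o(\ell)$ and $\|\Delta_t\|_2^2\le(2s+o(1))\ell$.
\item For fixed $x>0$, $r=\lceil d^x\rceil$ and $t\in\cB$, $\ \|\chi_{t,r}\Delta_t\chi_{t,r}\|_2^2\ge(2s\min(x,1)-o(1))\ell$.
\item $J_t=\frac14\|\Delta_t\|_2^2+o(\ell)$. Hence $J_t\le(s/2+o(1))\ell$ for all $t$, with equality for $t\in\cB$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:reg}, $\|H_t\|_2^2\le C\ell$. Replacing $b^{(d)}$ by $b^{(m)}$ turns $H_t$ into a matrix of rank at most $m$. By (A1), the change has operator norm at most $\eta$ if $m=m(\eta)$ is large and $d\ge m$. So
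$$
\|\Delta_t\|_3^3\le2\|H_t\|_3^3\le2m\beta^3+C\eta\ell .
$$
As $\eta$ is arbitrary, $\|\Delta_t\|_3^3=o(\ell)$. Since $\rho_i\le\bar\rho$, expanding the logarithm gives the first identity in 3. The rest of 3 will follow from 1 and 2.

For the Hilbert--Schmidt norms, define
$$
\mathsf{U}(A)=\begin{bmatrix}I\\A^*\end{bmatrix}(I+AA^*)^{-1},\qquad \mathsf{V}(A)=(I+A^*A)^{-1}[-A^*,\ I].
$$
Then $\Pi(A)=\mathsf{U}(A)[I,\,A]$ and $I-\Pi(A)=\big[\begin{smallmatrix}-A\\I\end{smallmatrix}\big]\mathsf{V}(A)$. Put $B'=B-H_t$. The identity $\Pi-\Pi'=\Pi(I-\Pi')-(I-\Pi)\Pi'$ gives
\begin{equation}\label{eq:delta}
\Delta_t=\mathsf{U}(B)H_t\mathsf{V}(B')+\big(\mathsf{U}(B')H_t\mathsf{V}(B)\big)^* .
\end{equation}
In the factors $\mathsf{U}$ and $\mathsf{V}$, replace $b^{(d)}$ by $b^{(m)}$, and replace $x\mapsto(1+x)^{-1}$ by a polynomial approximation on $[0,\beta^2]$. With choices that depend only on $\eta$, each factor changes by at most $\eta$ in operator norm. So \eqref{eq:delta} changes by at most $C\eta\sqrt\ell$ in $\|\cdot\|_2$. The same replacements in the $2\times2$ function $\mathsf{U}(b)\mathsf{V}(b)$ give a trigonometric polynomial $P$. Since $|\mathsf{U}(b)\mathsf{V}(b)|=(1+|b|^2)^{-1}$, the norm $|P|$ is within $C\eta$ of $(1+|b|^2)^{-1}$.

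Group the co-ordinates in pairs $(\epsilon_v,\xi_v)$. The new factors are band matrices, and they are Toeplitz except within a distance $L=L(\eta)$ of $\{0,t,T\}$. If $v$ and $w$ are both further than $L$ from this set, the $(v,w)$ block of either new product $\mathsf{U}H_t\mathsf{V}$ is
$$
\Gamma_t(v,w):=1_{\{w\le t<v\}}\,(Pb^{(d)})_{v-w}.
$$
The other blocks lie in $\mathcal{O}(L)$ rows and columns, and all the matrices involved have bounded operator norm. Therefore
$$
\|\Delta_t-\Gamma_t-\Gamma_t^*\|_2\le C\eta\sqrt\ell+C_\eta .
$$
The matrices $\Gamma_t$ and $\Gamma_t^*$ have disjoint supports. Enlarging $L$ if needed, $(Pb^{(d)})_k$ equals $(Pb)_k$ for $k<d-L$ and vanishes for $k>d+L$. For the remaining $k$, \eqref{eq:reg} gives $k|(Pb^{(d)})_k|^2=o(\ell)$. Counting the blocks on each diagonal, we obtain, for large $d$,
$$
\|\Gamma_t\|_2^2\le\mathcal{E}_d(P)+o(\ell),\qquad\|\chi_{t,r}\Gamma_t\chi_{t,r}\|_2^2\ge\mathcal{E}_{\min(r,\lfloor d/3\rfloor)}(P)\quad(t\in\cB).
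$$
Apply Lemma \ref{lem:area}, let $d\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Particle Calculations}\label{app:part}

\subsection{The Size-Biased Law}

Fix an admissible scheme. Let $\cF_t$ be generated by $Y_{1:t}$ and the algorithm up to the end of step $t$. Define a law $\QQ$ for the data, the algorithm and one marked final particle by
$$
\E_\QQ F=\E\sum_i\frac{w_T^i}{Z_T}F(i).
$$
If the mark is ignored, $d\QQ/d\PP=R$. Under $\QQ$, we write $X_{1:T}$ for the marked path and compute $W_t$ from it. Let $i_t$ be the index of its ancestor after step $t$, and put $w_t^*=w_t^{i_t}$. Define also
$$
\lambda_t^i=w_t^i\,p(Y_{t+1:T}|x^i_{1:t})/Z_T,\qquad L_t=\sum_i\lambda_t^i .
$$
Then $L_0=1$, $L_T=R$ and $\lambda_t^{i_t}=w_t^*W_t/Z_t$.

\begin{lem}\label{lem:spine}
Under $\QQ$, given $\cF_t$ and $i_t$, the pair $(X_{t+1:T},Y_{t+1:T})$ follows \eqref{eq:model} started from $X_{1:t}$. In particular, $(X,Y)$ has law \eqref{eq:model}. For every $\eta>0$,
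$$
\QQ(w_t^*\le\eta Z_t/K)\le\eta .
$$
If $F(i)\ge0$ is determined by $\cF_t$ and $Y$, then $\E_\QQ F(i_t)=\E\sum_i\lambda_t^iF(i)$.
\end{lem}

\begin{proof}
Let $F(i,x')\ge0$ be determined by $\cF_t$ and $Y$. Resampling is unbiased, so backward induction over the steps gives
$$
\E_\QQ F(i_t,X_{t+1:T})=\E\sum_i\frac{w_t^i}{Z_T}\int F(i,x')\,p(x',Y_{t+1:T}|x_{1:t}^i)\,dx'.
$$
This contains the last claim. The scheme does not look ahead, so under $\PP$ the density of $Y_{t+1:T}$ given $\cF_t$ is $Z_T/Z_t$. Integrating against this density gives the first claim. It also gives $\E_\QQ F(i_t)=\E\sum_i(w_t^i/Z_t)F(i)$ for $\cF_t$-measurable $F$. Take $F(i)=1\{w_t^i\le\eta Z_t/K\}$ to finish.
\end{proof}

\subsection{Criteria for Collapse and Accuracy}

\begin{lem}\label{lem:lower}
If $\sum_{t<T}w_t^*W_t/Z_t\to\infty$ in $\QQ$-probability, then $R\to0$ in $\PP$-probability.
\end{lem}

\begin{proof}
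Given $Y$, the process $L_t$ is a martingale under $\PP$. Just before the resampling at step $t+1$, its value is $\sum_i\lambda_t^i\zeta^i$, where
$$
\zeta^i=p(x^i_{t+1}|x^i_{1:t},Y)/p(x^i_{t+1}|x^i_{1:t}).
$$
Given $\cF_t$ and $Y$, the $\zeta^i$ are independent with mean one. The conditional mean of $(1-\zeta^i)_+$ is the total variation distance between two normal laws. One has variance $\sigma_x^2$, and the other has variance at most $\sigma_x^2/(1+\tau^{-2})$. Test both on the interval of radius $\sigma_x$ about the mean of the second. This shows that the distance is at least some $c_0=c_0(\tau)>0$.

We apply Jensen's inequality to the resampling, and then use $e^x\ge1+x+x_+^2/2$:
$$
\E[e^{-L_{t+1}}|\cF_t,Y]\ge e^{-L_t}\prod_i\E\big[e^{\lambda_t^i(1-\zeta^i)}\big|\cF_t,Y\big]\ge e^{-L_t}\Big(1+\frac{c_0^2}2\sum_i(\lambda_t^i)^2\Big).
$$
Sum over $t$ and use Lemma \ref{lem:spine}. With $\bar L=\max_tL_t$, this gives
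$$
\E_\QQ\Big[e^{-\bar L}\sum_{t<T}\lambda_t^{i_t}\Big]\le\sum_{t<T}\E\Big[e^{-L_t}\sum_i(\lambda_t^i)^2\Big]\le\frac2{c_0^2}.
$$
The hypothesis therefore forces $\QQ(\bar L\le x)\to0$ for every $x$. By the maximal inequality,
$$
\PP(R>\eta)\le\PP(\bar L>x)+\eta^{-1}\E[R1_{\{\bar L\le x\}}]\le x^{-1}+\eta^{-1}\QQ(\bar L\le x).
$$
Let $d\to\infty$ and then $x\to\infty$.
\end{proof}

\begin{lem}\label{lem:upper}
For the STPF with $N=1$ and any $\theta\in(0,1]$,
$$
(\E|R-1|)^2\le\frac{C}{\theta M^\theta}\sum_{t=1}^Te^{\theta(1+\theta)J_t}.
$$
\end{lem}

\begin{proof}
The algorithm is now a bootstrap filter with $T$ steps. Under $\QQ$, given $(X,Y)$, it is the conditional particle filter of \cite[Section 4]{adh}. That is, at step $t$ one path equals $X_{1:t}$. Each of the other $M-1$ independently picks a parent in proportion to the weights of step $t-1$, and extends it by the prior.

For $1\le t\le u\le T$, let $e_{t,u}$ be the $\QQ$-mean, given $(X,Y)$, of $\hat Z_{t-1}M^{-1}\sum_lp(Y_{t:u}|x^l_{1:t})$. The sum is over the paths before the resampling at step $t$. Put $e_{0,u}=Z_u$. Separating the marked path from the others gives
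$$
e_{t,u}=(1-M^{-1})e_{t-1,u}+M^{-1}e_{t-1,t-1}\,p(Y_{t:u}|X_{1:t}).
$$
Define $r_u=e_{u,u}/Z_u$ and $W_{t,u}=p(Y_{t:u}|X_{1:t})/p(Y_{t:u}|Y_{1:t-1})$. Then $r_T=\E_\QQ[R|X,Y]$, and
\begin{equation}\label{eq:renew}
r_u=(1-M^{-1})^u+M^{-1}\sum_{t=1}^u(1-M^{-1})^{u-t}\,r_{t-1}W_{t,u}.
\end{equation}
Put $\bar W_t=\max_uW_{t,u}$. Induction on $u$ gives $r_u\le\prod_{t\le u}(1+\bar W_t/M)$. By Pinsker's inequality, Jensen's inequality and $\log(1+x)\le x^\theta/\theta$,
$$
\tfrac12(\E|R-1|)^2\le\E_\QQ\log R\le\E\log r_T\le\frac1{\theta M^\theta}\sum_t\E\bar W_t^\theta .
$$
Under \eqref{eq:model}, $u\mapsto1/W_{t,u}$ is a martingale for the filtration $\sigma(X_{1:t},Y_{1:u})$. So $W_{t,u}^{\theta/2}$ is a submartingale, and Doob's $L^2$ inequality gives $\E\bar W_t^\theta\le4\E W_{t,T}^\theta$. Apply Lemma \ref{lem:info} to $W_{t,T}$. The corresponding value of $J$ is
$$
J_t+\tfrac12\log\{\operatorname{Var}(Y_t|Y_{1:t-1})/\sigma_y^2\}\le J_t+\tfrac12\log\{(1+\beta^2)/\tau^2\},
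$$
because each co-ordinate of $\tilde Y=BY/\sigma_y$ has variance at most $1+\beta^2$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:crude} and \ref{prop:var}}

\begin{proof}[Proof of Proposition \ref{prop:crude}]
The upper bound is Lemma \ref{lem:upper} with $\theta=1$, combined with Lemma \ref{lem:struct}. For the lower bound, Lemma \ref{lem:info} with $\theta=-1/2$ gives $\PP(W_t\le\eta^2e^{J_t/2})\le\eta$. By Lemma \ref{lem:spine}, each $t\in\cB$ then satisfies
$$
w_t^*W_t/Z_t\ge\eta^3e^{J_t/2}/K
$$
with $\QQ$-probability at least $1-2\eta$. By Markov's inequality, at least half of the $t\in\cB$ do so with probability at least $1-4\eta$. Since $J_t\ge cD_{d/3}$ on $\cB$ and $\eta$ is arbitrary, Lemma \ref{lem:lower} applies. If $D_r/\log r$ is unbounded, then every polynomial $K$ collapses along a subsequence $d=3r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
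We have $\E[R^2|Y]=\E[r_T|Y]$. Equation \eqref{eq:renew} gives $r_{t-1}\ge(1-M^{-1})^{t-1}$. Since $M\ge T\ge2$, it then gives $r_T\ge(4M)^{-1}\sum_tW_{t,T}$. The ratio $W_t/W_{t+1,T}$ has mean one given $(X_{1:t},Y)$. So $\E[W_{t+1,T}|Y]\ge\E[W_t|Y]$ by Jensen's inequality. By Lemma \ref{lem:info} with $\theta=1$,
$$
\log\E[W_t|Y]=2J_t+\tfrac12\sum_i\{c_iv_i^2+\log(1-c_i)\},
$$
with independent standard normal $v_i$. The mean and variance of the last sum are $\mathcal{O}(\sum\rho_i^4)=o(\ell)$. Hence, uniformly in $t\in\cB$, $\E[W_t|Y]\ge d^{s-\varepsilon/2}$ with probability tending to $1$. By Markov's inequality, with probability tending to $1$ this holds for at least half of the $t\in\cB$.
\end{proof}

\section{Proof of Theorem \ref{theo:sum}}\label{app:sum}

Fix $\theta\in(0,1]$ such that $\mu:=\theta^2s/2<h$, and put
$$
\kappa_\theta=h-\mu+s/2+\theta s .
$$
The supremum of $\kappa_\theta$ over such $\theta$ is $\kappa$: take $\theta=1$ if $s<2h$, and let $\theta\uparrow\sqrt{2h/s}$ otherwise. So it suffices to prove the theorem with $\kappa_\theta$ in place of $\kappa$. We first obtain the bound with a probability that decays as an arbitrarily small power of $d$. Concentration then raises this probability to $1-o(1)$. Fix $\delta\in(0,1/2)$.

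\subsection{Tilted Laws}

For $t\in\cB$, define $d\PP_t/d\PP=W_t^\theta/\E W_t^\theta$. Under $\PP_t$, the vector $\omega$ is centred normal with covariance
$$
\Sigma_t=(I-\theta\Delta_t)^{-1}=I+\theta\Delta_t+\theta^2\Delta_t^2\Sigma_t .
$$
By Lemmas \ref{lem:struct} and \ref{lem:energy}, $\|\Sigma_t\|\le(1-\bar\rho)^{-1}$ and $\|\Sigma_t-I\|_2^2\le C\ell$.

For a co-ordinate projection $\chi$, put $\Delta=\chi\Delta_t\chi$ and $F=\frac12(\omega^*\Delta\omega-\tr\Delta)$. Then $\|\Delta\|\le\bar\rho$, $\|\Delta\|_3\le\|\Delta_t\|_3$ and $\tr(\Delta\Delta_t)=\|\Delta\|_2^2$. Since $\|\Delta_t\|_3^3=o(\ell)$, the formulae for Gaussian quadratic forms give
\begin{equation}\label{eq:mom}
\log\E e^{\theta F}=\frac{\theta^2}4\|\Delta\|_2^2+o(\ell),\qquad
\E_tF=\frac\theta2\|\Delta\|_2^2+o(\ell),\qquad\operatorname{Var}_tF\le C\ell .
\end{equation}
Let $j_*=\lceil h/\delta\rceil$, and put $r_j=\lceil d^{j\delta}\rceil$ for $1\le j\le j_*$. Taking $\chi=\chi_{t,r_j}$, define
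$$
A_{t,j}=\{F\ge\tfrac\theta2\|\Delta\|_2^2-\delta\ell\}.
$$
This event depends only on $\chi_{t,r_j}\omega$. By \eqref{eq:mom}, $\PP_t(A_{t,j})\to1$. By Chernoff's bound and Lemma \ref{lem:energy},
\begin{equation}\label{eq:local}
\PP(A_{t,j})\le d^{-\mu\min(j\delta,1)+\delta+o(1)} .
\end{equation}
Now put
$$
E_t=\big\{|\log W_t-(s/2+\theta s)\ell|\le\delta\ell\big\}\cap\bigcap_{j\le j_*}A_{t,j}.
$$
Using \eqref{eq:mom} with $\chi=I$, we get $\PP_t(E_t)\to1$ and $\E W_t^\theta=d^{\theta(1+\theta)s/2+o(1)}$. So on $E_t$, the density $d\PP_t/d\PP$ lies between $d^{\mu-\delta-o(1)}$ and $d^{\mu+\delta+o(1)}$. Hence, for $t,u\in\cB$,
\begin{equation}\label{eq:onetwo}
\PP(E_t)\ge d^{-\mu-\delta-o(1)},\qquad\PP(E_t\cap E_u)\le d^{-\mu+\delta+o(1)}\,\PP_t(E_u).
\end{equation}

\subsection{The Second Moment}

We have no pointwise decay of correlations, so we count the windows that the tilt can affect. Fix $t\in\cB$. Call $u\in\cB$ \emph{$j$-good} if
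$$
\|\chi_{u,r_j}(\Sigma_t-I)\chi_{u,r_j}\|_2\le\delta/2 .
$$
Each matrix entry lies in at most $2r_j$ of these windows. So at most $8\delta^{-2}r_j\|\Sigma_t-I\|_2^2\le d^{j\delta+o(1)}$ values of $u$ fail to be $j$-good.

Suppose that $u$ is $j$-good, and let $x_i$ be the eigenvalues of the matrix just displayed. Let $\varphi$ be the likelihood ratio of $\chi_{u,r_j}\omega$ under $\PP_t$ against $\PP$, and put $q=1/\delta$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$
\E\varphi^q=\prod_i(1+x_i)^{-(q-1)/2}\{1-(q-1)x_i\}^{-1/2}\le\exp\Big(\frac{q^2}2\sum_ix_i^2\Big)\le2 .
$$
H\"older's inequality and \eqref{eq:local} give
\begin{equation}\label{eq:good}
\PP_t(E_u)\le\PP_t(A_{u,j})\le2\PP(A_{u,j})^{1-\delta}\le d^{-\mu\min(j\delta,1)+(1+\mu)\delta+o(1)} .
\end{equation}
Classify $u$ by the largest $j$ for which it is $j$-good. If there is none, set $j=0$; the final bound in \eqref{eq:good} then holds trivially. Class $j$ has at most $d^{\min(j\delta,h)+\delta+o(1)}$ members. For $j<j_*$ this is because its members are not $(j+1)$-good, and for $j=j_*$ it is because $|\cB|\le T$.

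Since $h\ge1$ and $h>\mu$, the piecewise linear function $x\mapsto\min(x,h)-\mu\min(x,1)$ has maximum $h-\mu$ on $[0,\infty)$. Therefore
$$
\sum_{u\in\cB}\PP_t(E_u)\le d^{h-\mu+(2+\mu)\delta+o(1)} .
$$
Let $\mathcal{N}=\sum_{t\in\cB}1_{E_t}$. By \eqref{eq:onetwo},
$$
\E\mathcal{N}\ge d^{h-\mu-\delta-o(1)},\qquad\E\mathcal{N}^2\le d^{2(h-\mu)+(3+\mu)\delta+o(1)} .
$$
Put $\Psi(\omega)=\log\sum_{t\in\cB}W_t$, and note that $e^{\Psi}\ge\mathcal{N}d^{s/2+\theta s-\delta}$. The Paley--Zygmund inequality $\PP(\mathcal{N}\ge\E\mathcal{N}/2)\ge(\E\mathcal{N})^2/(4\E\mathcal{N}^2)$ now gives
\begin{equation}\label{eq:weak}
\PP\big(\Psi\ge(\kappa_\theta-3\delta)\ell\big)\ge d^{-(5+\mu)\delta-o(1)} .
\end{equation}

\subsection{Concentration}

Let $C_1=4(h+s+2)$, and define the convex set
$$
\mathcal{C}=\Big\{\omega:\ \max_{t\in\cB}|\Delta_t\omega|^2\le C_1\ell\Big\}.
$$
We have $\E e^{|\Delta_t\omega|^2/4}\le e^{\|\Delta_t\|_2^2/2}\le d^{s+o(1)}$. A union bound gives $\PP(\omega\notin\mathcal{C})\le1/d$ for large $d$.

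By Lemma \ref{lem:struct}, $\nabla\Psi$ is a convex combination of the vectors $\Delta_t\omega$. So $\Psi$ is $\sqrt{C_1\ell}$-Lipschitz on $\mathcal{C}$. Extend it from $\mathcal{C}$ to a function $\tilde\Psi$ on $\mathbb{R}^{2T}$ with the same Lipschitz constant. An $L$-Lipschitz function of a standard normal vector deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2L^2)}$ \cite[Theorem 5.6]{blm}. Hence, for any $\varepsilon>0$ and large $d$,
\begin{equation}\label{eq:conc}
\PP\big(|\Psi-\E\tilde\Psi|\ge\varepsilon\ell\big)\le2d^{-\varepsilon^2/(2C_1)}+d^{-1}.
\end{equation}
This bound does not involve $\delta$. Choose $\delta$ so that $3\delta\le\varepsilon$ and $(5+\mu)\delta<\min\{1,\varepsilon^2/(2C_1)\}$. For large $d$, the event in \eqref{eq:weak} is then too likely to be contained in the event in \eqref{eq:conc}. It follows that $\E\tilde\Psi\ge(\kappa_\theta-2\varepsilon)\ell$. A second use of \eqref{eq:conc} gives $\PP(\Psi\ge(\kappa_\theta-3\varepsilon)\ell)\to1$, as required. \qed

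\begin{thebibliography}{99}

\bibitem{adh} Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72, 269--342.

\bibitem{alv} Andrieu, C., Lee, A. \& Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24, 842--872.

\bibitem{berard} B\'erard, J., Del Moral, P. \& Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19.

\bibitem{stpf} Beskos, A., Crisan, D., Jasra, A., Kamatani, K. \& Zhou, Y. (2014). A stable particle filter in high-dimensions. arXiv:1412.3501. Numbering refers to this version; a revised version appeared in \emph{Adv. Appl. Probab.}, 49 (2017).

\bibitem{bickel} Bickel, P., Li, B. \& Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. \emph{IMS Collections}, 3, 318--329.

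\bibitem{blm} Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{cld} Carpentier, D. \& Le Doussal, P. (2001). Glass transition of a particle in a random potential, front selection in nonlinear renormalization group, and entropic phenomena in Liouville and sinh-Gordon models. \emph{Phys. Rev. E}, 63, 026110.

\bibitem{cerou} C\'erou, F., Del Moral, P. \& Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 629--649.

\bibitem{cd} Chatterjee, S. \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 1099--1135.

\bibitem{delmoral} Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem{ds} Derrida, B. \& Spohn, H. (1988). Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Statist. Phys.}, 51, 817--840.

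\bibitem{frieze} Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.}, 81, 171--175.

\bibitem{golowich} Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. \& Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

\bibitem{jacob} Jacob, P. E., Alavi, S. M. M., Mahdi, A., Payne, S. J. \& Howey, D. A. (2016). Bayesian inference in non-Markovian state-space models with applications to fractional order systems. arXiv:1601.07622.

\bibitem{kistler} Kistler, N. (2015). Derrida's random energy models. In \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math.\ 2143. Springer.

\bibitem{ldm} Lindsten, F., Douc, R. \& Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42, 775--797.

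\bibitem{lpp} Lyons, R., Pemantle, R. \& Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1125--1138.

\bibitem{nsmc} Naesseth, C. A., Lindsten, F. \& Sch\"on, T. B. (2016). High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162.

\bibitem{pinsker} Pinsker, M. S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day.

\bibitem{zygmund} Zygmund, A. (1959). \emph{Trigonometric Series}, Vol.\ I, 2nd ed. Cambridge University Press.

\end{thebibliography}

\end{document}
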